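\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\XX}{\mathfrak{X}}

\title{A Short Proof of Two Characterizations\\ by Independence Axioms in Social Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social ranking solution turns a weak order on the subsets of a finite set of individuals into a weak order on the individuals. Suzuki, Aleandri, and Moretti characterized two such solutions, the lexicographic excellence solution and plurality, with the help of independence axioms. We give a short, self-contained proof of both characterizations under the original hypotheses. It rests on one observation. If two solutions satisfying the axioms disagree on a pair of individuals, and the worst class of the input is as large as possible subject to this, then the two individuals occur equally often in the best class. Each theorem then reduces to at most three explicit inputs.

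\medskip
\noindent\textit{Keywords:} Social ranking solution, Lexicographic excellence solution, Plurality, Slide independence, Extremal argument
\end{abstract}

\section{Introduction}\label{section:introduction}

Since Arrow \cite{Arrow}, social choice theorists have described rules by listing the changes of input that they ignore. This note concerns axioms of that kind for \textit{social ranking solutions} (SRSs), which rank individuals on the basis of a ranking of their coalitions \cite{MO}.

We consider two SRSs. The \textit{lexicographic excellence solution} (lex-cel) is due to Bernardi, Lucchetti, and Moretti \cite{BLM}, whose characterization uses \textit{independence from the worst set} (IWS); see also \cite{AMRS}. \textit{Plurality} was characterized in \cite{Mill}, as a set-valued rule, using \textit{slide independence} (SI). Suzuki, Aleandri, and Moretti \cite{SAM} introduced \textit{strong slide independence} (SSI) and a \textit{tops-only} axiom (TO). Combining these axioms with \textit{neutrality} (NT) and the axiom WIVIP of \cite{IIS}, they obtained the two theorems in Table \ref{table:overview}, which form the main result of their paper. Later work on lex-cel turns to consistency axioms \cite{Consistencies} and to profiles of rankings \cite{Profiles}. We know of no proof of the two theorems other than the original one.

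\begin{table}[h]
\centering
\caption{The two characterizations}\label{table:overview}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
SRS & Axioms & In \cite{SAM} & In this note\\
\hline\hline
Lex-cel & WIVIP, IWS, SSI & Theorem 2 & Theorem \ref{theorem:lexcel}\\
\hline
Plurality & NT, WIVIP, TO, SI & Theorem 3 & Theorem \ref{theorem:plurality}\\
\hline
\end{tabular}
\end{table}

Our contribution is a simpler proof of both theorems. The proofs in \cite{SAM} recover each rule from its axioms at an arbitrary input. This takes four constructions, one for strict comparisons and one for ties for each rule. We instead compare two solutions at a single extremal input. One lemma, in which at most two coalitions are moved, serves both theorems. What remains is to inspect total indifference and, for plurality, two further rankings. No earlier result is assumed.

Section \ref{section:model} gives the definitions. Section \ref{section:results} contains the proofs, followed by a comparison with the earlier arguments and an account of the ideas taken from them. Section \ref{section:conclusion} concludes.

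\section{Model}\label{section:model}

The model and the axioms are those of \cite{SAM}. Let $X$ be a nonempty finite set of individuals, and let $\XX:=2^X$ be the set of coalitions. A \textit{weak order} is a reflexive, complete, and transitive relation. By a \textit{ranking} we mean a weak order $\succsim$ on $\XX$. We display it by listing its equivalence classes from best to worst,
\[
\succsim:\ \Sigma_1\succ\cdots\succ\Sigma_l .
\]
In such a list, $*$ stands for the class of all coalitions not otherwise listed. The ranking with $l=1$ is called \textit{total indifference}.

\begin{definition}
An \textit{SRS} $R$ assigns to every ranking $\succsim$ a weak order $R_\succsim$ on $X$. The asymmetric and symmetric parts of $R_\succsim$ are written $P_\succsim$ and $I_\succsim$.
\end{definition}

Given individuals $x,y$ and a family $\Delta\subseteq\XX$, put
\[
d(\Delta):=|\{S\in\Delta\mid x\in S\}|-|\{S\in\Delta\mid y\in S\}|,
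\]
and call $\Delta$ \textit{balanced} (for $x,y$) if $d(\Delta)=0$. The function $d$ is additive over disjoint unions, and both $\XX$ and $\{X\}$ are balanced.

To \textit{slide} a subfamily $\Delta$ of an equivalence class is to remove it from that class and add it to another class. If $\Delta$ is the whole class, the emptied class is deleted from the list. Otherwise we call the slide \textit{proper}.

\begin{definition}[Independence axioms]
An SRS $R$ satisfies
\begin{itemize}
\item \textit{IWS} if $xP_\succsim y$ implies $xP_{\succsim'}y$ whenever $\succsim$ has at least two classes and $\succsim'$ arises by subdividing the worst class of $\succsim$, the other classes remaining above it in the same order;
\item \textit{TO} if $R_\succsim=R_{\succsim'}$ whenever $\succsim$ and $\succsim'$ have the same best class;
\item \textit{SI} if $R_\succsim$ and $R_{\succsim'}$ coincide on $\{x,y\}$ whenever $\succsim'$ arises from $\succsim$ by a proper slide of a family that is balanced for $x,y$;
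\item \textit{SSI} if the same holds for all slides of such families, proper or not.
\end{itemize}
\end{definition}

Clearly SSI implies SI. Also, TO implies IWS, because the subdivision in IWS leaves the best class intact.

\begin{definition}[Complementary axioms]
An SRS $R$ satisfies
\begin{itemize}
\item \textit{NT} if $xR_\succsim y\iff\pi(x)R_{\succsim_\pi}\pi(y)$ for every permutation $\pi$ of $X$, where $\succsim_\pi$ is obtained from $\succsim$ by replacing each coalition $S$ with $\pi(S)$;
\item \textit{WIVIP} if $xP_\succsim y$ whenever $\succsim:\Sigma_1\succ\Sigma_2$ has exactly two classes, every coalition in $\Sigma_1$ contains $x$, and some coalition in $\Sigma_1$ omits $y$.
\end{itemize}
\end{definition}

Lex-cel counts the occurrences of each individual in $\Sigma_1,\dots,\Sigma_l$ and compares the resulting vectors lexicographically. Plurality compares only the counts in $\Sigma_1$. In terms of $d$, the two rules read as follows.

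\begin{definition}
For $\succsim:\Sigma_1\succ\cdots\succ\Sigma_l$ and $x,y\in X$, let $v:=(d(\Sigma_1),\dots,d(\Sigma_l))$. \textit{Lex-cel} $R^L$ and \textit{plurality} $R^P$ are given by
\begin{align*}
xR^L_\succsim y&\iff v=0\text{ or the first nonzero entry of $v$ is positive},\\
xR^P_\succsim y&\iff d(\Sigma_1)\geq0 .
\end{align*}
\end{definition}

\begin{example}
Take $X=\{1,2,3\}$, $x=1$, $y=2$, and $\succsim:\{\{1,3\},\{2\}\}\succ\{\{1\}\}\succ *$. Then $v=(0,1,-1)$. Plurality ties $1$ and $2$, whereas lex-cel puts $1$ above $2$.
\end{example}

\section{Results}\label{section:results}

\subsection{Main theorems}

If two SRSs $R$ and $R'$ are different, then there are individuals $x\neq y$ and a ranking $\succsim$ such that $R_\succsim$ and $R'_\succsim$ differ on $\{x,y\}$. Fix such a pair $x,y$, and call every such ranking a \textit{disagreement}. A disagreement is \textit{extremal} if no disagreement has more coalitions in its worst class. As $\XX$ is finite, an extremal disagreement exists.

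\begin{lemma}\label{lemma:extremal}
If two different SRSs both satisfy WIVIP, IWS, and SI, then the best class of an extremal disagreement is balanced.
\end{lemma}

\begin{proof}
Let $\succsim:\Sigma_1\succ\cdots\succ\Sigma_l$ be an extremal disagreement, and suppose that $\Sigma_1$ is not balanced, say $d(\Sigma_1)>0$. Then $l\geq2$, since $\XX$ is balanced, and some $S\in\Sigma_1$ contains $x$ but not $y$.

Some $T\in\Sigma_1$ omits $x$. Otherwise both SRSs would put $x$ strictly above $y$ at $\Sigma_1\succ *$ by WIVIP, and hence at $\succsim$ by IWS.

Now $\{T\}$ is balanced if $y\notin T$, and $\{S,T\}$ is balanced if $y\in T$. This balanced family is not all of $\Sigma_1$, which is unbalanced. By SI, sliding it into $\Sigma_l$ gives a disagreement with a larger worst class, a contradiction.
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{SAM}}]\label{theorem:lexcel}
Lex-cel satisfies WIVIP, IWS, and SSI, and it is the only SRS that does.
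\end{theorem}

\begin{proof}
We first check the axioms for $R^L$. The hypothesis of WIVIP gives $d(\Sigma_1)>0$, so WIVIP holds. The entries of $v$ sum to zero, so a first nonzero entry is never the last entry. It therefore survives any subdivision of the worst class, which gives IWS. Sliding a balanced family changes $v$ at most by deleting a zero entry, which gives SSI.

Suppose that $R\neq R^L$ also satisfies the axioms, and let $\succsim:\Sigma_1\succ\cdots\succ\Sigma_l$ be an extremal disagreement. By Lemma \ref{lemma:extremal}, $\Sigma_1$ is balanced. Hence $l=1$, since otherwise, by SSI, sliding $\Sigma_1$ into $\Sigma_l$ would give a disagreement with a larger worst class.

Thus $\succsim$ is total indifference. There $R^L$ ties $x$ and $y$, so $R$ does not; say $xP_\succsim y$. Then $R$ puts $x$ strictly above $y$ at each of the following rankings in turn:
\begin{align*}
&\{X\}\succ * &&\text{by SSI, as sliding $\{X\}$ into $*$ gives $\succsim$;}\\
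&\{X\}\succ\{\{y\}\}\succ * &&\text{by IWS;}\\
&\{\{y\}\}\succ * &&\text{by SSI, sliding $\{X\}$ into $*$.}
\end{align*}
The last line contradicts WIVIP.
\end{proof}

\begin{theorem}[{\cite[Theorem 3]{SAM}}]\label{theorem:plurality}
Plurality satisfies NT, WIVIP, TO, and SI, and it is the only SRS that does.
\end{theorem}

\begin{proof}
By its definition, $R^P$ satisfies NT and TO. It satisfies WIVIP because the hypothesis of that axiom gives $d(\Sigma_1)>0$. It satisfies SI because a proper slide of a balanced family leaves $v$ unchanged.

Suppose that $R\neq R^P$ also satisfies the axioms, and let $\succsim:\Sigma_1\succ\cdots\succ\Sigma_l$ be an extremal disagreement. Since TO implies IWS, Lemma \ref{lemma:extremal} shows that $\Sigma_1$ is balanced. So $R^P$ ties $x$ and $y$ at $\succsim$. Moreover $l\leq2$, since otherwise, by TO, $\Sigma_1\succ *$ would be a disagreement with a larger worst class. As $\XX$ is balanced, every class of $\succsim$ is then balanced.

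If $l=1$, leave $\succsim$ as it is. If $l=2$, let $\Sigma$ be the class containing the coalition $X$, and slide the balanced family $\Sigma\setminus\{X\}$ into the other class; this slide is proper. The result is one of the three rankings
\[
\text{total indifference},\qquad \{X\}\succ *,\qquad *\succ\{X\}.
\]
Each is unchanged when $x$ and $y$ are interchanged, so $R$ ties $x$ and $y$ there by NT and completeness. By SI, $xI_\succsim y$. Hence $\succsim$ is not a disagreement, a contradiction.
\end{proof}

\begin{remark}
Neither proof uses the transitivity of $R_\succsim$, so both theorems also hold for solutions whose values are only reflexive and complete. Furthermore, every slide in Lemma \ref{lemma:extremal} and in the uniqueness part of Theorem \ref{theorem:lexcel} goes from the best class to the worst. Theorem \ref{theorem:lexcel} therefore remains true if SSI is required only for such slides.
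\end{remark}

\subsection{Earlier proofs: a review}

Three ideas above come from earlier work.
\begin{itemize}
\item Removing a balanced family from the best class, so that an axiom about the members common to all best coalitions applies, is used in the proof of \cite[Theorem 1]{Mill} and again in \cite{SAM}.
\item Excluding a strict comparison at total indifference by SSI and IWS, without NT, is the last step in the proof of \cite[Theorem 2]{SAM}.
\item Isolating a coalition that contains both $x$ and $y$ in order to obtain a tie appears in the proofs of \cite[Theorem 1]{Mill} and \cite[Theorem 3]{SAM}.
\end{itemize}
Passing to an extremal counterexample is a standard form of induction. What we add is to apply it to a pair of solutions, with the size of the worst class as the parameter. This removes the following work.

For strict comparisons under lex-cel, the proof in \cite{SAM} locates the first index $k$ with $d(\Sigma_k)\neq0$, selects a subfamily of $\Sigma_k$ accounting for the surplus, and rebuilds the upper classes through a chain of $k+1$ rankings. A second construction with a surplus family handles strict comparisons under plurality. Here neither the index, the surplus families, nor the chain appears. Indeed, the uniqueness part of Theorem \ref{theorem:lexcel} never makes a lexicographic comparison.

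For ties under lex-cel, the proof in \cite{SAM} passes through a further chain of $l$ rankings, then two more rankings, and finally appeals to the strict case. Here extremality leads straight to total indifference, and the contradiction is with WIVIP itself.

For ties under plurality, the proof in \cite{SAM} asks whether some best coalition contains both $x$ and $y$. If none does, it first promotes one, and uses a third individual to see that this slide is proper. We isolate $X$ in whichever class it already occupies. One slide then suffices, and the argument covers $|X|=2$ without change.

Our uniqueness arguments do rely on $R^L$ and $R^P$ satisfying the axioms. That verification is part of each theorem in any case, and it is given in full above.

\section{Conclusion}\label{section:conclusion}

The characterizations of lex-cel and plurality in \cite{SAM} have a common source. Under WIVIP, IWS, and SI, two solutions that differ on a pair of individuals already differ at a ranking whose best class is balanced for that pair. SSI allows such a class to be dissolved, which leads to lex-cel. TO, NT, and SI force a tie at such a ranking, which leads to plurality.

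\begin{thebibliography}{9}

\bibitem{AMRS}
E.~Algaba, S.~Moretti, E.~R\'emila, and P.~Solal.
Lexicographic solutions for coalitional rankings.
\textit{Social Choice and Welfare}, 57(4):817--849, 2021.

\bibitem{Arrow}
K.~J. Arrow.
\textit{Social Choice and Individual Values}.
Wiley, New York, 1951.

\bibitem{BLM}
G.~Bernardi, R.~Lucchetti, and S.~Moretti.
Ranking objects from a preference relation over their subsets.
\textit{Social Choice and Welfare}, 52(4):589--606, 2019.

\bibitem{MO}
S.~Moretti and M.~\"Ozt\"urk.
Some axiomatic and algorithmic perspectives on the social ranking problem.
In \textit{Algorithmic Decision Theory (ADT 2017)}, LNCS 10576, pages 166--181. Springer, 2017.

\bibitem{Profiles}
T.~Suzuki.
Aggregating rankings of coalitions to rank individuals.
arXiv:2611.19021, 2026.

\bibitem{Mill}
T.~Suzuki, M.~Aleandri, and S.~Moretti.
Mill's canons meet social ranking: A characterization of plurality.
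arXiv:2505.10187, 2025.

\bibitem{SAM}
T.~Suzuki, M.~Aleandri, and S.~Moretti.
Independence axioms in social ranking.
arXiv:2506.21836, 2025.

\bibitem{Consistencies}
T.~Suzuki, M.~Aleandri, and S.~Moretti.
Consistencies in social ranking.
arXiv:2603.17578, 2026.

\bibitem{IIS}
T.~Suzuki, S.~Moretti, and M.~Aleandri.
Ranking alternatives from opinions on criteria.
arXiv:2504.06676, 2025.

\end{thebibliography}

\end{document}
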